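\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\usepackage{mathtools}
\usepackage[T1]{fontenc}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{cite}
\allowdisplaybreaks[3]

\newcommand{\T}{{\top}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{\LARGE \bf
On Solutions of the Hamilton-Jacobi Equation Defined by Holonomic Functions at Singular Points and Equilibria
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper considers solutions of the Hamilton-Jacobi equation (HJE) whose gradients are defined implicitly by solutions of a prescribed Pfaffian system.
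A finite set of algebraic equations sufficient for such a solution was known outside a hypersurface.
Here, a necessary and sufficient finite set is obtained at every point where the holonomic Hamiltonian is analytic, including all singular points of the system. It is computable from effectively given data.
For the stabilizing solution, the equations are linear.
If the Hamiltonian comes from a Pfaffian system that is nonsingular at the equilibrium, their order is read from an indicial polynomial, and under a further regularity condition it has an explicit bound polynomial in the rank.
For polynomial Hamiltonians, a stabilizing solution with nonalgebraic gradient can be defined at the equilibrium only by a singular system.
For almost every Hamiltonian that has at least two states, degree at most $r$ ($r\ge3$), degree at most two in the costate, and a stabilizing solution, no system defines that solution.
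\end{abstract}

\section{Introduction}
Nonlinear optimal and $H_\infty$ control both lead to the Hamilton-Jacobi equation (HJE), and in both the solution of interest is the stabilizing one~\cite{Lukes,Schaft}.
Its Taylor coefficients can be computed recursively, but finitely many of them do not describe it exactly.
An exact description is provided by functions whose common zeros form the graph of its gradient~\cite{Sakamoto}.
Ohtsuka~\cite{Ohtsuka} studied such descriptions for solutions with algebraic gradients.

Iori~\cite{Iori} proposed to look for the defining functions in the finite-dimensional solution space of a Pfaffian system satisfied by the Hamiltonian.
The main theorem of~\cite{Iori} reduces the vanishing of their Poisson brackets to finitely many bilinear equations.
It has three restrictions.
The base point must avoid the singularities of two Pfaffian systems.
The brackets must vanish identically, which is more than a solution of the HJE requires.
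Finally, the Hamiltonian is one of the defining functions, which excludes equilibria.
The characterization of the stabilizing solution and the choice of a system for which the equations are solvable were left open there.

Theorem~\ref{thm:main} below removes all three restrictions. Its equations are necessary and sufficient at every point where the functions involved are analytic.
At a singular point they are found by a terminating algorithm, for which no a priori bound is claimed.
Theorem~\ref{thm:stab} characterizes the stabilizing solution by linear equations, and gives their order directly when the Hamiltonian is built from a system nonsingular at the equilibrium.
Theorems~\ref{thm:rigid} and~\ref{thm:generic} concern the choice of the system for the stabilizing solution.
The former shows that systems nonsingular at the equilibrium yield nothing beyond the functions already present in such a Hamiltonian, so that singular points cannot be avoided.
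The latter shows that no choice succeeds for a generic polynomial Hamiltonian in the class described in the abstract.

Several tools are taken from earlier work.
At nonsingular points, the multiplicity estimates of Gabrielov~\cite{Gabrielov} and Binyamini~\cite{Binyamini} apply directly, and give an order exponential in the rank of the system.
Nesterenko's estimate~\cite{Nesterenko} allows a singular point but involves a constant attached to the trajectory; see~\cite{BS} for recent zero estimates along trajectories.
On the stable manifold, that constant is replaced here by a ratio of eigenvalues, and the resulting estimate is combined with an argument modeled on Shidlovskii's lemma~\cite{Shidlovskii}.
Zero tests for a given differentially algebraic series go back to Denef and Lipshitz~\cite{DL}. Van der Hoeven~\cite{Hoeven} also treats implicit functions of several variables, and our Lemma~\ref{lem:implicit} is of that kind; Theorem~\ref{thm:main} makes the test uniform in the unknown coefficients.
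The counting of denominators in Theorem~\ref{thm:generic} follows a method of Hurwitz~\cite{Hurwitz}.

\paragraph*{Notations}
We write $z=(x,p)\in\C^{2n}$ and $\partial_i=\partial/\partial z_i$, and $\mathcal P\bullet f$ is the action of a differential operator.
Functions are analytic germs with complex coefficients unless stated otherwise.
For a series $y$, $\ord y$ is the least degree of its terms, and $[x^\alpha]y$ is the coefficient of $x^\alpha$.
For a vector $f$ of functions, $f_x$ and $f_p$ are its Jacobian matrices.
For a single variable $s$, $\theta=s\,d/ds$.
An \emph{effective field} is an explicitly given finitely generated extension of $\Q$.

\section{Implicit Solutions of Hamilton-Jacobi Equation}
The HJE for a Hamiltonian $h$ is
\begin{equation}
h(x,p)=0,\quad p=\nabla v(x). \label{eq:HJE}
\end{equation}
The associated Hamiltonian system is $\dot x=\nabla_ph$, $\dot p=-\nabla_xh$, and the Poisson bracket is $\{f,g\}=(\nabla_pf)^\T\nabla_xg-(\nabla_xf)^\T\nabla_pg$.
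The graph of $\nabla v$ is denoted by $\Lambda_v$.
After a translation, the point under consideration is $z=0$.

Let $f=(f_1,\dots,f_n)$ satisfy
\begin{equation}
f(0)=0,\quad J\coloneqq\det f_p(0)\ne0. \label{eq:proj}
\end{equation}
Then $f=0$ is the graph of a unique germ $p=\varphi(x)$.

\begin{definition}
The tuple $f$ \emph{defines} a solution $v$ of~\eqref{eq:HJE} if~\eqref{eq:proj} holds and $\varphi=\nabla v$.
\end{definition}

\begin{lemma}\label{lem:res}
Under~\eqref{eq:proj}, $f$ defines a solution if and only if the \emph{residuals}
\begin{equation}
h(x,\varphi(x)),\quad \{f_k,f_l\}(x,\varphi(x))\quad(k<l) \label{eq:res}
\end{equation}
all vanish.
\end{lemma}
\begin{proof}
On the graph, $f_x=-f_p\varphi_x$. Hence the matrix of brackets is $f_pf_x^\T-f_xf_p^\T=f_p(\varphi_x-\varphi_x^\T)f_p^\T$, which vanishes exactly when $\varphi$ is a gradient.
\end{proof}

The condition treated in~\cite{Iori} is the special case in which $f_1=h$ and the brackets vanish on a whole neighborhood.

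\section{Holonomic Functions and Pfaffian Systems}
Let $I\subset\C(z)\langle\partial\rangle$ be a zero-dimensional left ideal, that is, one whose quotient has finite dimension $d$ over $\C(z)$. We call $d\ge1$ its rank. Solutions of such ideals are called \emph{holonomic}.
Let $\mathcal B$ be the vector of standard monomials of $I$, with first entry $1$.
For every solution $f$, the vector $q=\mathcal B\bullet f$ satisfies an integrable Pfaffian system
\begin{equation}
\partial_iq=A_i(z)q\quad(i=1,\dots,2n) \label{eq:Pfaff}
\end{equation}
with rational matrices $A_i$~\cite{SST}.
Let $D$ be their common denominator, and let $\delta\ge1$ bound the degrees of $D$ and of the entries of $DA_i$.
A point is \emph{singular} if $D$ vanishes there.
At a nonsingular point, a solution is determined by the value of $q$, which is arbitrary.

Let $\mathbb S$ be the space of solutions of $I$ that are analytic at the origin, whether or not it is singular.
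Its dimension $m$ is at most $d$. Fix a basis $g_1,\dots,g_m$.
The data are called \emph{effective} if $I$ and a zero-dimensional ideal annihilating $h$ are given over an effective field $K\subset\C$, and the Taylor coefficients of $h,g_1,\dots,g_m$ lie in $K$ and are computable.

\begin{lemma}[\cite{Iori}]\label{lem:Iori}
There is a computable Pfaffian system of rank $t\le d(d-1)/2$ such that, for all solutions $f,g$ of $I$, a fixed vector of derivatives of $\{f,g\}$, starting with $\{f,g\}$ itself, satisfies it. If $t=0$, all the brackets vanish.
\end{lemma}

If $E$ is the denominator of this second system and $D(0)E(0)\ne0$, then $\{f,g\}=0$ is equivalent to $t$ bilinear equations. This is the main theorem of~\cite{Iori}.

Four further known results are needed. Put
\[
\mu(M,\ell,\kappa)\coloneqq2^{M+1}(\ell+M\kappa)^M.
\]

\begin{lemma}[{\cite[Cor.~1]{Binyamini}}]\label{lem:mult}
Let $\xi$ be a polynomial vector field on $\C^M$ of degree at most $\kappa$, where $\kappa\ge1$, and let $P$ be a polynomial of degree at most $\ell$.
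Along the trajectory through a point where $\xi\ne0$, either $P$ vanishes identically, or its order at that point is at most $\mu(M,\ell,\kappa)$.
\end{lemma}

\begin{lemma}[\cite{JKS}]\label{lem:loj}
Let polynomials $P_j$ on $\C^M$ have degrees at most $\ell$, where $\ell\ge3$, and a nonempty common zero set $V$.
On each bounded set, $\dist(w,V)^{\ell^M}\le c\max_j|P_j(w)|$ for some constant $c$.
\end{lemma}

A series over a field $K$ of characteristic zero is \emph{differentially algebraic} if it satisfies a nonzero polynomial differential equation.

\begin{lemma}[\cite{Hurwitz}]\label{lem:Hur}
A differentially algebraic $y\in K[[s]]$ can be written as $y=y_0+s^L\eta$, where $y_0\in K[s]$ and
\begin{equation}
\chi(\theta)\eta=c+s\Psi(s,\eta,\theta\eta,\dots,\theta^r\eta). \label{eq:normal}
\end{equation}
Here $c\in K$, $\chi$ and $\Psi$ are polynomials over $K$, and $\chi$ has no nonnegative integer root.
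Conversely, each equation of this form determines $\eta\in K[[s]]$ recursively.
\end{lemma}
\begin{proof}
Take a relation $R(s,y,\dots,\theta^ry)=0$ of least degree in the last $r+1$ arguments.
The partial derivatives of $R$ in these arguments, evaluated at $y$, are not all zero. Write them as $c_js^o+O(s^{o+1})$ with some $c_j\ne0$.
For $L>o$, let $y_0$ be the truncation of $y$ below degree $L$.
Expanding $R$ at $y_0$ and dividing by $s^{L+o}$ gives~\eqref{eq:normal} with $\chi(T)=\sum_jc_j(T+L)^j$. It remains to take $L$ large.
\end{proof}

We call this presentation a \emph{normal form} of $y$.

\begin{lemma}[\cite{DL,Hoeven}]\label{lem:zero}
Given finitely many series in normal form over an effective field, one can decide whether a given polynomial in $s$, these series, and their derivatives is zero.
\end{lemma}

\section{Defining Functions in Solution Space of Pfaffian System}
Let $h$ be holonomic and analytic at the origin. The unknowns are the vectors $\bar q_k\in\C^m$ in
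\[
f_k=\sum_{j=1}^m\bar q_{k,j}\,g_j\quad(k=1,\dots,n).
\]

\subsection{Reduction to Infinite Number of Algebraic Equations}
The condition $f(0)=0$ is linear in $\bar q=(\bar q_1,\dots,\bar q_n)$, and $J$ is a polynomial in $\bar q$.
By the formal implicit function theorem, the Taylor coefficients of $\varphi$ are polynomials in $\bar q$ and $1/J$. The same holds for the residuals.
After denominators are cleared, the conditions
\begin{equation}
\begin{aligned}
&[x^\alpha]\,h(x,\varphi(x))=0,\\
&[x^\alpha]\,\{f_k,f_l\}(x,\varphi(x))=0\quad(k<l)
\end{aligned}\label{eq:inf}
\end{equation}
are therefore algebraic equations in $\bar q$.
By Lemma~\ref{lem:res}, $f$ defines a solution exactly when they hold for all $\alpha$.
The problem is to determine where they can be truncated.

\subsection{Reduction to Finite Set of Algebraic Equations}
The first lemma restricts a Pfaffian system along a map whose image may lie entirely in the singular locus.

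\begin{lemma}\label{lem:ode}
Let $\mathcal O$ be a ring of formal power series over a field $K$ containing the coefficients of~\eqref{eq:Pfaff}, and let $X$ be a formal vector field acting on $\mathcal O$.
Let $\mathcal R\subset\mathcal O$ be an $X$-stable $K$-subalgebra, and let $\gamma\in\mathcal R^{2n}$ satisfy $\gamma(0)=0$.
There are $a_0,\dots,a_r\in\mathcal R$, not all zero, with $r\le d$, such that
\begin{equation}
\sum_{j=0}^ra_jX^jy=0 \label{eq:ode}
\end{equation}
for $y=f\circ\gamma$, whenever $f$ is the first entry of a solution $q\in K[[z]]^d$ of~\eqref{eq:Pfaff}.
They are computed by ring operations, applications of $X$, and zero tests in $\mathcal R$.
\end{lemma}
\begin{proof}
Choose $\beta\in K^{2n}$ with $D(\epsilon\beta)\ne0$ in $K[\epsilon]$. Put $\gamma_\epsilon=\gamma+\epsilon\beta$ and $X\epsilon=0$.
Then $D_\epsilon=D(\gamma_\epsilon)$ is a nonzero element of $\mathcal R[\epsilon]$.
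With $B=\sum_i(X\gamma_i)\,(DA_i)(\gamma_\epsilon)$, we have $D_\epsilon X(q\circ\gamma_\epsilon)=B\,(q\circ\gamma_\epsilon)$.
Define rows over $\mathcal R[\epsilon]$ by $R_0=[1\ 0\ \cdots\ 0]$ and
\begin{equation}
R_{j+1}=D_\epsilon XR_j-j(XD_\epsilon)R_j+R_jB. \label{eq:rows}
\end{equation}
By induction, $D_\epsilon^jX^j(f\circ\gamma_\epsilon)=R_j\,(q\circ\gamma_\epsilon)$.

Let $r\le d$ be the first index for which $R_0,\dots,R_r$ are linearly dependent.
Cramer's rule gives $\sum_j\Delta_jR_j=0$, where $\Delta_j$ is a signed $r\times r$ minor omitting $R_j$, and $\Delta_r\ne0$.
Thus $\sum_j\Delta_jD_\epsilon^jX^j(f\circ\gamma_\epsilon)=0$.
Divide by the largest power of $\epsilon$ that divides all the coefficients $\Delta_jD_\epsilon^j$, and set $\epsilon=0$.
\end{proof}

\begin{lemma}\label{lem:ind}
In~\eqref{eq:ode}, suppose that $X$ vanishes at the origin and that its linear part has eigenvalues $\lambda=(\lambda_i)$ in $K$.
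There is a nonzero polynomial $b$ of degree at most $r$, determined by the terms of degree $\min_j\ord a_j$ in the $a_j$, with the following property.
For every solution $y\ne0$ in $\mathcal O$, there is a multi-index $\alpha$ with $|\alpha|=\ord y$ and $b(\alpha\cdot\lambda)=0$.
\end{lemma}
\begin{proof}
Choose linear coordinates in which the linear part of $X$ maps $s_i$ to $\lambda_is_i$ plus a combination of the $s_j$ with $j>i$.
Take a graded monomial order with $s_1\prec s_2\prec\cdots$.
Then $Xs^\alpha$ equals $(\alpha\cdot\lambda)s^\alpha$ plus larger monomials.
Let $s^\beta$ be the smallest monomial occurring in any $a_j$, and put $b(T)=\sum_j([s^\beta]a_j)T^j$.
If $cs^\alpha$ is the smallest term of $y$, the coefficient of $s^{\alpha+\beta}$ in~\eqref{eq:ode} is $c\,b(\alpha\cdot\lambda)$.
\end{proof}

We call $b$ the \emph{indicial polynomial}.
In the next lemma, holonomic series are given by their Pfaffian systems, $K$ has characteristic zero, and $\partial_a=\sum_ia_i\partial/\partial x_i$.

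\begin{lemma}\label{lem:implicit}
Let $f_1,\dots,f_n\in K[[z]]$ be holonomic and satisfy~\eqref{eq:proj}.
\begin{enumerate}
\item[(i)] For $a,c\in K^n$, the series $y=c^\T\varphi$ satisfies $R(y,\partial_ay,\dots,\partial_a^ry)=0$ for a nonzero polynomial $R$ over $K$.
\item[(ii)] Let $G\in K[[z]]$ also be holonomic. If $K$ is effective and the coefficients of $f$ and $G$ are computable, one can decide whether $G(x,\varphi(x))=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $Y=\partial_a-(f_p^{-1}f_xa)^\T\nabla_p$.
The field generated over $K$ by $z$ and the Pfaffian vectors of the $f_k$ is finitely generated. It is closed under all $\partial_i$, and hence under $Y$.
Consequently, the series $Y^j(c^\T p)$, $j\ge0$, are algebraically dependent over $K$.
The substitution $p=\varphi(x)$ turns $Y$ into $\partial_a$.

(ii) Adjoin indeterminates $a_1,\dots,a_n$ to $K$. It suffices to test $G(sa,\varphi(sa))$.
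First let $\gamma=(sa,y(s))$, where $y(0)=0$ and the entries of $y$ are given in normal form.
Apply Lemma~\ref{lem:ode} with $X=\theta$ to the algebra generated by $s$ and all $\theta^jy$. Its zero tests are supplied by Lemma~\ref{lem:zero}.
By Lemma~\ref{lem:ind}, $G\circ\gamma=0$ if and only if its coefficients vanish in the degrees that are roots of $b$.
Thus $G\circ\gamma=0$ is decidable, and so is $f\circ\gamma=0$.

Now enumerate all tuples $y$ of normal forms with $y(0)=0$ until $f(sa,y)=0$.
The search ends, because $\varphi(sa)$ has a normal form by (i) and Lemma~\ref{lem:Hur}.
The tuple found equals $\varphi(sa)$ by uniqueness of the implicit function, and $G$ can then be tested on it.
\end{proof}

The main result follows from these lemmas.

\begin{theorem}\label{thm:main}
Let $I$ be any zero-dimensional ideal, and let $h$ be holonomic and analytic at the origin, which may be singular.
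\begin{enumerate}
\item[(i)] There is a nonzero polynomial $b$ of degree at most $t$ such that $f,g\in\mathbb S$ satisfy $\{f,g\}=0$ if and only if $[z^\alpha]\{f,g\}=0$ whenever $b(|\alpha|)=0$.
At most $t$ of these bilinear equations are linearly independent.
\item[(ii)] There is an integer $N\ge0$ such that $f\in\mathbb S^n$ defines a solution of the HJE if and only if~\eqref{eq:proj} holds and $\bar q$ satisfies~\eqref{eq:inf} for $|\alpha|\le N$.
For effective data, $N$ and the polynomial $b$ in (i) are computable.
\item[(iii)] If $D(0)\ne0$ and $h\in\mathbb S$, one may take $N=\mu(M_0,\kappa_0,\kappa_0)$, where $M_0=2n+(n+1)d$ and $\kappa_0=(n+1)(\delta+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The case $t=0$ is trivial.
Otherwise, apply Lemma~\ref{lem:ode} to the system of Lemma~\ref{lem:Iori}, with $\gamma=z$, $\mathcal R$ the polynomial ring, and $X=\sum_iz_i\partial_i$.
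All eigenvalues of $X$ equal $1$, so the order of a nonzero bracket is a root of the indicial polynomial.
The brackets span a space of dimension at most $t$, since they are first entries of solutions of a system of rank $t$. This bounds the number of independent equations.

(ii) Let $K$ contain the coefficients of the data.
In the Noetherian ring $K[\bar q,1/J]$, let $\mathfrak a_N$ be the ideal generated by the entries of $f(0)$ and the left-hand sides of~\eqref{eq:inf} with $|\alpha|\le N$.
These ideals stabilize, which proves that $N$ exists.

For effective data, proceed as follows for $N=0,1,\dots$.
Compute the minimal primes $\mathfrak p$ of $\mathfrak a_N$.
The fraction field of $K[\bar q,1/J]/\mathfrak p$ is effective, and the image of $\bar q$ gives a tuple $f$ of holonomic series over it that satisfies~\eqref{eq:proj}.
Its brackets are linear combinations of the $\{g_i,g_j\}$, so Lemma~\ref{lem:Iori} provides their Pfaffian system.
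Test its residuals by Lemma~\ref{lem:implicit}(ii), and stop if they vanish for every $\mathfrak p$.
At that stage, all the left-hand sides of~\eqref{eq:inf} belong to the radical of $\mathfrak a_N$, so $N$ has the required property.
The procedure stops at the latest when the ideals have stabilized.

(iii) On $\C^{M_0}$ take coordinates $(z,q_0,\dots,q_n)$, where $q_0$ stands for $\mathcal B\bullet h$ and $q_k$ for $\mathcal B\bullet f_k$.
By~\eqref{eq:Pfaff}, $D\partial_i$ lifts to a polynomial vector field $\widetilde\partial_i$ of degree at most $\delta+1$.
The matrices $F_x=Df_x$ and $F_p=Df_p$ have polynomial entries of degree at most $\delta+1$ in these coordinates.
For $a\ne0$, the field
\[
(\det F_p)\,a^\T\widetilde\partial_x-\bigl(\operatorname{adj}(F_p)F_xa\bigr)^\T\widetilde\partial_p
\]
has degree at most $\kappa_0$ and is nonzero at the initial point.
Its trajectory is a reparametrized lift of $s\mapsto(sa,\varphi(sa))$.
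Both $h$ and $D^2\{f_k,f_l\}$ are polynomials of degree at most $\kappa_0$.
By Lemma~\ref{lem:mult}, a residual of order greater than $N$ vanishes on every line $x=sa$.
\end{proof}

Part (i) extends the main theorem of~\cite{Iori} to every point without increasing the number of equations.
Part (ii) also detects the solutions whose defining functions are not first integrals.

\section{Stabilizing Solution}
Let $h$ be real on real points, with $h(0)=0$ and $\nabla h(0)=0$.
An analytic solution $v$ with $\nabla v(0)=0$ is \emph{stabilizing} if the closed-loop field
\[
X=\nabla_ph(x,\nabla v(x))^\T\nabla_x
\]
has a Hurwitz linear part.
It exists, uniquely up to a constant, when the Riccati equation of the quadratic part of $h$ has a stabilizing solution~\cite{Lukes,Schaft}.
Its homogeneous terms of degree at least three are determined successively by inverting the linear part of $X$.

Assume that $v$ exists. Let $\lambda_1,\dots,\lambda_n$ be the closed-loop eigenvalues, and let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $|\re\lambda_i|$.
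The linearized Hamiltonian system has eigenvalues $\pm\lambda_i$.

\begin{definition}
A germ is \emph{ordinary} if it is a polynomial in $z$ and the entries of a solution $u(z)$ of an integrable Pfaffian system that is nonsingular at the origin.
\end{definition}

Polynomials in $z$, $e^{x_i}$, $\sin x_i$, and $\cos x_i$ are ordinary. So are all elements of $\mathbb S$ when $D(0)\ne0$.

\subsection{Reduction to Finite Set of Linear Equations}
For an ordinary $h=H(z,u(z))$, let $D_h$ be the denominator of the system for $u$, and put $w=(z,u,1/D_h)\in\C^M$.
Each $\partial_iw$ is a polynomial in $w$. Hence the Hamiltonian system lifts to a polynomial vector field
\[
\xi=\sum_{i=1}^{2n}\xi_i(w)\,\widehat\partial_i,
\]
where $\widehat\partial_i$ is the lift of $\partial_i$ and $\xi_i(w(z))=\dot z_i$.
Let $\kappa\ge1$ bound its degree. The integers $M$ and $\kappa$ do not depend on $I$.
Put $\hat w(x)=w(x,\nabla v(x))$, so that $X(P\circ\hat w)=(\xi P)\circ\hat w$, and define
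\[
\nu(\ell)\coloneqq\bigl(\ell+\kappa\,\mu(M,\ell,\kappa)\bigr)^M.
\]

\begin{lemma}\label{lem:decay}
Let $h$ be ordinary, let $P$ be a polynomial of degree at most $\ell$, and let $x(\tau)$, $\tau\ge0$, be a closed-loop trajectory starting near $0$ in $\C^n$.
If $P(\hat w(x(\tau)))=O(e^{-c\tau})$ with $c>\nu(\ell)\lambda_+$, then $P\circ\hat w$ vanishes on the trajectory.
In particular, if $P\circ\hat w\ne0$, then
\begin{equation}
\ord(P\circ\hat w)\le\nu(\ell)\lambda_+/\lambda_-. \label{eq:polybound}
\end{equation}
\end{lemma}
\begin{proof}
Write $\mu=\mu(M,\ell,\kappa)$ and $\nu=\nu(\ell)$. Let $V$ be the common zero set of $P,\xi P,\dots,\xi^\mu P$.
By Lemma~\ref{lem:mult}, $V$ consists of the points whose $\xi$-trajectories lie in $P=0$. It is therefore invariant under the flow.

Every time derivative of $P(\hat w(x(\tau)))$ is bounded, being a polynomial in $\hat w(x(\tau))$.
The Landau--Kolmogorov inequalities on the half-lines $[\tau,\infty)$, used with a derivative of high order, show that the first $\mu$ derivatives are $O(e^{-c'\tau})$ for any $c'<c$.
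Thus $w(0)\in V$, and Lemma~\ref{lem:loj} gives
\[
\dist(\hat w(x(\tau)),V)=O(e^{-c'\tau/\nu}).
\]
Choose $c'$ and $\varepsilon>0$ with $c'/\nu>\lambda_++\varepsilon$.

Since $\xi_i(w(0))=0$, the linearization of $\xi$ at $w(0)$ is the product of $\partial w/\partial z$ and $(\partial\xi_i/\partial w)_i$.
The product in the opposite order is the linearized Hamiltonian system. Hence the nonzero eigenvalues are $\pm\lambda_i$.
In a suitable norm, there is thus a ball about $w(0)$ inside which the backward flow for time $\sigma$ expands distances by at most $e^{(\lambda_++\varepsilon)\sigma}$.

Fix $\tau_0$ after which $\hat w(x(\tau))$ stays in the ball of half the radius.
Take a point of $V$ nearest to $\hat w(x(\tau))$, and follow it backward from time $\tau$ to $\tau_0$.
While it is in the ball, its distance from the lifted trajectory is $O(e^{(\lambda_++\varepsilon-c'/\nu)\tau})$. For large $\tau$, it therefore never leaves the ball.
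Letting $\tau\to\infty$ gives $\hat w(x(\tau_0))\in V$, which proves the first claim.
The second follows because $|x(\tau)|=O(e^{-(\lambda_--\varepsilon)\tau})$ for every $\varepsilon>0$.
\end{proof}

Consider the linear equations
\begin{equation}
\sum_{j=1}^m\bar q_{k,j}\,[x^\alpha]\,g_j(x,\nabla v(x))=0\quad(|\alpha|\le N). \label{eq:lin}
\end{equation}
Their coefficients involve only finitely many Taylor coefficients of $v$, and they are the same for every $k$.

\begin{theorem}\label{thm:stab}
Let $h$ be holonomic with stabilizing solution $v$, and let $I$ be any zero-dimensional ideal.
A tuple $f\in\mathbb S^n$ defines $v$ if and only if $J\ne0$ and every $\bar q_k$ satisfies~\eqref{eq:lin}, where $N$ can be chosen as follows.
\begin{enumerate}
\item[(i)] In general, $N$ is one more than the integer in Theorem~\ref{thm:main}(ii).
\item[(ii)] If $h$ is ordinary, put $\nu=\nu(d^2(\delta+\kappa))$. Then
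\[
N=\max\bigl(\{0\}\cup\{-\re\zeta\mid b(\zeta)=0\}\bigr)/\lambda_-,
\]
where $b$ is an indicial polynomial of degree at most $d$, constructed from the terms of $v$ of degree at most $1+\nu\lambda_+/\lambda_-$.
\item[(iii)] Suppose, in addition, that $D$ is not identically zero on $\Lambda_v$, and that the restriction $C(x)$ of $\sum_i\dot z_iA_i(z)$ to $\Lambda_v$ extends analytically to $x=0$.
If $\rho$ is the spectral radius of $C(0)$, then
\[
N=(\nu\lambda_++\rho)/\lambda_-.
\]
When $D(0)\ne0$, these additional conditions hold with $\rho=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity is clear.

(i) Equations~\eqref{eq:lin} and $J\ne0$ give $\ord(\varphi-\nabla v)\ge N+1$.
By the identity in the proof of Lemma~\ref{lem:res}, all residuals have order at least $N$.
Theorem~\ref{thm:main}(ii) shows that $\varphi$ is the gradient of a solution.
That solution has the same Hessian at $0$ as $v$, so the recursion for the higher terms gives $\varphi=\nabla v$.

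For (ii) and (iii), it suffices to show that $y=g(x,\nabla v(x))$, with $g\in\mathbb S$, is zero or has order at most $N$.

(ii) Apply Lemma~\ref{lem:ode} with the closed-loop field $X$, the map $\gamma=(x,\nabla v)$, and the algebra $\mathcal R$ of all $P\circ\hat w$.
By~\eqref{eq:rows}, the entries of $R_j$ are represented by polynomials of degree at most $j(\delta+\kappa)$ in $w$.
All the minors used, and the products $\Delta_jD_\epsilon^j$, thus have degree at most
\[
\tfrac12d(d+1)(\delta+\kappa)\le d^2(\delta+\kappa).
\]
By~\eqref{eq:polybound}, the stated terms of $v$ decide every zero test and determine the indicial polynomial $b$.
If $y\ne0$, Lemma~\ref{lem:ind} gives $b(\alpha\cdot\lambda)=0$ with $|\alpha|=\ord y$. The bound follows from $|\alpha|\lambda_-\le-\re(\alpha\cdot\lambda)$.

(iii) Since $D\circ\gamma\ne0$, the construction in Lemma~\ref{lem:ode} can be performed with $\epsilon=0$.
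Let $R$ be the matrix with rows $R_0,\dots,R_{r-1}$, and let $\Delta=\Delta_r$ be the chosen nonzero minor.
Suppose $y\ne0$, and take a closed-loop trajectory starting at a small point where $\Delta Dy\ne0$.
Let $\Phi(\tau)$ be a fundamental matrix of $\dot q=C(x(\tau))q$.
Since $C(x(\tau))\to C(0)$, we have $\|\Phi^{-1}\|=O(e^{(\rho+\varepsilon)\tau})$ for every $\varepsilon>0$.

Let $\mathcal N$ be the space of constant vectors $c$ for which the first entry of $\Phi c$ vanishes identically.
For any $c$, the entries of $R\Phi c$ are $D^j$ times the $j$th time derivatives of this first entry, for $j<r$.
The first entry also satisfies a linear equation of order $r$ with leading coefficient $\Delta D^r$.
By uniqueness and analyticity in $\tau$, it follows that $\ker R=\Phi\mathcal N$ at every time when $\Delta D\ne0$. This excludes only a discrete set of times.

Along the trajectory, $\mathcal B\bullet g=\Phi c$ with $c\notin\mathcal N$.
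The least of the $r$ singular values of $R$ is at least $|\Delta|\,\|R\|^{1-r}$. Therefore
\[
|R\Phi c|\ge|\Delta|\,\|R\|^{1-r}\dist(c,\mathcal N)/\|\Phi^{-1}\|.
\]
The matrix $R$ is bounded. The entries $D^jX^jy$ of $R\Phi c$ are $O(|x|^{\ord y})$, because $X$ vanishes at $0$.
Hence, by continuity for all $\tau$,
\[
\Delta(x(\tau))=O\bigl(e^{(\rho+\varepsilon-(\lambda_--\varepsilon)\ord y)\tau}\bigr).
\]
As $\Delta(x(0))\ne0$, Lemma~\ref{lem:decay} and $\varepsilon\to0$ give $\lambda_-\ord y-\rho\le\nu\lambda_+$.
Finally, if $D(0)\ne0$, then $C(0)=0$ because $\dot z=0$ at the origin.
\end{proof}

For a fixed ordinary Hamiltonian, the order in (iii) is $O((d^2\delta)^{M^2}+\rho)$.
It is polynomial in $d$, whereas the general multiplicity estimate used in Theorem~\ref{thm:main}(iii) is exponential in $d$.

\subsection{Choice of Zero-Dimensional Ideal}
One might hope to reach more stabilizing solutions by enlarging $I$ while keeping the origin nonsingular.
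The next theorem shows that this introduces no essentially new functions.

\begin{theorem}\label{thm:rigid}
Let $h=H(z,u(z))$ be ordinary, and suppose that its stabilizing solution is defined at the origin by ordinary germs.
Then there are polynomials $P_1,\dots,P_n$ such that the functions $P_k(z,u(z))$ vanish on $\Lambda_v$ and their Jacobian determinant in $p$ does not vanish identically on $\Lambda_v$.
In particular, if $h$ is a polynomial, then $\nabla v$ is algebraic.
\end{theorem}
\begin{proof}
Taking a direct sum of systems, write the defining germs as $f=F(z,\tilde u(z))$, where $F$ is polynomial and $\tilde u$ solves an integrable system nonsingular at $0$.
Let $V$ be the Zariski closure of the lift of $\Lambda_v$ to the $(z,u,\tilde u)$-space, and let $V'$ be that of its lift to the $(z,u)$-space.
Both are irreducible, and the projection $V\to V'$ is dominant.

Each point $\omega$ near $(0,u(0),\tilde u(0))$ lies on the graph of a unique pair of solutions $(u_\omega,\tilde u_\omega)$, defined on a fixed polydisc.
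The equation $F(z,\tilde u_\omega(z))=0$ has a solution $p=\varphi_\omega(x)$ on a fixed polydisc, and this solution is analytic in $\omega$.
Let $\widehat\partial_i$ now denote the rational lifts of $\partial_i$ to the $(z,u,\tilde u)$-space. Put
\[
G=-(\widehat\partial_pF)^{-1}\widehat\partial_xF,\quad Y_j=\widehat\partial_{x_j}+\sum_lG_{lj}\widehat\partial_{p_l}.
\]
The fields $Y_j$ are regular near the initial point and tangent to the lift of $\Lambda_v$.
They therefore preserve the ideal of $V$ there, and their flows preserve $V$.
The functions $F$, $H$, and $G-G^\T$ vanish on the lift of $\Lambda_v$, and hence on $V$.

For $\omega\in V$, the lifted graph of $\varphi_\omega$ is the integral manifold of the $Y_j$ through $\omega$, so it lies in $V$.
Consequently $\varphi_\omega=\nabla v_\omega$, where $v_\omega(0)=0$ and
\begin{equation}
H(z,u_\omega(z))=0\quad\text{on }\Lambda_{v_\omega}. \label{eq:family}
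\end{equation}

By generic smoothness and Zariski density, there is a small $z_0\in\Lambda_v$ such that $V$ and $V'$ are smooth at its lifts and $V\to V'$ is a submersion there.
Let $\zeta=(\zeta_x,\zeta_p)$ be annihilated by the differentials at $z_0$ of all $P(z,u(z))$, with $P$ in the ideal of $V'$.
Then $(\zeta,du(z_0)\zeta)$ is tangent to $V'$. It is thus the projected velocity of an analytic curve $\omega(\sigma)$ in $V$ through the lift of $z_0$.

This velocity is tangent to the graph of $u$, so $u_{\omega(\sigma)}=u+O(\sigma^2)$.
Differentiating~\eqref{eq:family} shows that $\psi=\partial_\sigma v_{\omega(\sigma)}|_{\sigma=0}$ satisfies $X\psi=0$.
Every closed-loop trajectory near $0$ tends to $0$, and therefore $\psi$ is constant.
Differentiating $p(\sigma)=\nabla v_{\omega(\sigma)}(x(\sigma))$ now gives $\zeta_p=\nabla^2v\,\zeta_x$. That is, $\zeta$ is tangent to $\Lambda_v$.

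The differentials of the functions $P(z,u(z))$ thus span the conormal space of $\Lambda_v$ at $z_0$, and $n$ of them have the required property.
For polynomial $h$, the vector $u$ can be omitted.
\end{proof}

Singular points do yield nonalgebraic gradients, as shown in Section~\ref{sec:ex}. Such Hamiltonians are nevertheless exceptional.

\begin{theorem}\label{thm:generic}
Let $n\ge2$ and $r\ge3$.
Let $\mathcal H$ be the space of real polynomials $h$ of degree at most $r$ in $z$ and at most $2$ in $p$, with $h(0)=0$ and $\nabla h(0)=0$.
For Lebesgue-almost every $h\in\mathcal H$ that has a stabilizing solution $v$, no holonomic functions define $v$.
This holds at the origin and at every point to which $v$ can be analytically continued.
\end{theorem}
\begin{proof}
Let $a=(1,1,0,\dots,0)$ and $y(s)=a^\T\nabla v(sa)$.
If holonomic functions define $v$ at some point, Lemma~\ref{lem:implicit}(i) gives a relation with constant coefficients among the $\partial_a^{j+1}v$.
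It persists under continuation to the origin, so
\begin{equation}
R(y,y',\dots,y^{(l)})=0 \label{eq:DA}
\end{equation}
for some $l$ and some nonzero $R$ of degree at most $l$.

We first show that~\eqref{eq:DA} fails for
\[
h_0=x_1x_2-x_1(1+x_1)p_1-\pi x_2(1+x_2)p_2-\sum_{i>2}x_ip_i.
\]
The variables $\sigma_i=x_i/(1+x_i)$ satisfy $\dot\sigma_1=-\sigma_1$ and $\dot\sigma_2=-\pi\sigma_2$. Hence
\[
v=\sum_{j,k\ge1}\frac{\sigma_1^j\sigma_2^k}{j+k\pi}.
\]
If~\eqref{eq:DA} held, the series $\sum_ic_i\sigma^i$, with $c_i=\sum_{k=1}^{i-1}(i-k+k\pi)^{-1}$, would be differentially algebraic over $\C$. By linear algebra, it would be so over $\Q(\pi)$.
By~\eqref{eq:normal}, there would be a finitely generated ring $\mathcal A\subset\Q(\pi)$ such that, for every $i$,
\[
c_2,\dots,c_i\in\mathcal A[1/\chi(0),\dots,1/\chi(i)].
\]
Regard these numbers as rational functions of the transcendental element $\pi$.
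The numerators of the $\chi(j)$ have bounded degree, so $c_2,\dots,c_i$ would have $O(i)$ distinct poles in total.
However, their poles are all the fractions $-j/k$ with $j,k\ge1$ and $j+k\le i$. The number of these grows like $i^2$, which is a contradiction.

Next, let $\Theta$ be the set of $\tilde h\in\mathcal H$ such that $\tilde h(x,0)$ has no quadratic term and $(\nabla_p\tilde h)_x(0)$ is Hurwitz.
This is a connected open subset of a vector space, because the Hurwitz matrices are star-shaped about the negative identity.
The elements of $\mathcal H$ with a stabilizing solution are exactly the polynomials $\tilde h(x,p-Sx)$ with $\tilde h\in\Theta$ and $S$ symmetric; here $S=\nabla^2v(0)$.
The parameter set of pairs $(\tilde h,S)$ is connected and has the same dimension as $\mathcal H$.
By the recursion for $v$, each Taylor coefficient of $y$ is analytic on this set.

For fixed $l$, \eqref{eq:DA} states that finitely many monomials in $y,\dots,y^{(l)}$ are linearly dependent.
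All maximal minors of their matrix of Taylor coefficients must then vanish.
One of these minors is nonzero at $h_0$, so the condition defines a null set of parameters.
The union over $l$ is null, and so is its image in $\mathcal H$ under the polynomial parametrization.
\end{proof}

\section{Derivation of Linear Equation Set}
The enumeration in Lemma~\ref{lem:implicit} establishes computability, but is not intended for practical use.
For the stabilizing solution of an ordinary Hamiltonian, the proof of Theorem~\ref{thm:stab}(ii) avoids both the enumeration and the prime decomposition.
It is summarized in Algorithm~\ref{alg} for data given by algebraic numbers.

\begin{algorithm}[t]
\caption{Defining functions of the stabilizing solution}\label{alg}
\begin{algorithmic}[1]
\Require Ordinary $h$ having a stabilizing solution; system~\eqref{eq:Pfaff}; basis $g_1,\dots,g_m$ of $\mathbb S$
\Ensure $f\in\mathbb S^n$ defining $v$, or the answer that none exists
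\State Solve the Riccati equation and compute $\lambda_1,\dots,\lambda_n$
\State Compute the rows~\eqref{eq:rows} and the relation~\eqref{eq:ode}, using~\eqref{eq:polybound} for zero tests
\State Find $b$ by Lemma~\ref{lem:ind} and $N$ by Theorem~\ref{thm:stab}(ii)
\State Compute the space $\mathbb L\subset\mathbb S$ of solutions of~\eqref{eq:lin}
\If{the vectors $\nabla_pg(0)$, $g\in\mathbb L$, span $\C^n$}
\State\Return $n$ elements of $\mathbb L$ with $J\ne0$
\Else
\State\Return ``none exists''
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Example}\label{sec:ex}
Consider $\dot x_1=-x_1$, $\dot x_2=u$, with running cost $x_1^2+\frac12(1+x_1^2)x_2^2+\frac12u^2$. The Hamiltonian is
\[
h=-x_1p_1-\tfrac12p_2^2+x_1^2+\tfrac12(1+x_1^2)x_2^2.
\]
Here $\lambda_1=\lambda_2=-1$, and the Taylor recursion gives
\[
\partial v/\partial x_2=x_2\bigl(1+\tfrac14x_1^2-\tfrac1{96}x_1^4+\cdots\bigr).
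\]
Let $\theta=x_1\,d/dx_1$. Let $g=1+x_1^2/8+x_1^4/192+\cdots$ be the entire solution of
\begin{equation}
\theta^2g+2\theta g=x_1^2g, \label{eq:bessel}
\end{equation}
an equation singular at $x_1=0$. In terms of the modified Bessel function, $g=2I_1(x_1)/x_1$.

We seek a defining function among the holonomic functions
\[
c_1gp_2+c_2gx_2+c_3(\theta g)x_2+c_4(\theta g)p_2.
\]
The coefficients of $x_2$, $x_1^2x_2$, and $x_1^4x_2$ in~\eqref{eq:lin} give
\begin{align*}
c_1+c_2&=0,\\
3c_1+c_2+2c_3+2c_4&=0,\\
5c_1+c_2+4c_3+16c_4&=0.
\end{align*}
Up to a factor, the only candidate is
\[
f_2=gp_2-(g+\theta g)x_2.
\]
From~\eqref{eq:bessel}, $\{h,f_2\}=f_2$. Thus $f_2$ is not a first integral, and its restriction $y$ to $\Lambda_v$ satisfies $Xy=y$.
The indicial polynomial $T-1$ has no root of the form $\alpha\cdot\lambda$, so $y=0$ by Lemma~\ref{lem:ind}.

Integrating in $x_2$ and using the HJE on $x_2=0$ gives
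\[
v=\tfrac12x_1^2+\tfrac12x_2^2\,(1+\theta g/g).
\]
This solution is defined by $f_2$ together with
\[
f_1=g^2(p_1-x_1)-\tfrac12x_2^2\bigl(g\,(\theta g)'-g'\,\theta g\bigr),
\]
and $J=1$.
Since $g$ has infinitely many zeros, $\theta g/g$ has infinitely many poles, and $\nabla v$ is neither algebraic nor holonomic.
By Theorem~\ref{thm:rigid}, no Pfaffian system that is nonsingular at the origin can define this solution there.

\section{Conclusion}
Whether functions from a given Pfaffian system define a solution of the HJE with holonomic Hamiltonian has been characterized by finitely many algebraic equations, at singular as well as nonsingular points. The equations are computable for effective data, and they are linear for the stabilizing solution.
For polynomial Hamiltonians, a system singular at the equilibrium is necessary to define a stabilizing solution with nonalgebraic gradient there. In the class of Theorem~\ref{thm:generic}, almost no Hamiltonian admits a suitable system.

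Two questions remain. One is to bound the order in Theorem~\ref{thm:main}(ii) explicitly at singular points. The other is to decide, for an individual Hamiltonian, whether some zero-dimensional ideal defines its stabilizing solution.

\end{document}
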